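# Gradient flow of the energy distance: spurious minima and dimension-free traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a distribution on $\mathbb R^d$ by equally weighted particles that descend a maximum mean discrepancy (MMD). In the mean-field limit this dynamics is a Wasserstein gradient flow. For the energy distance, the flow reaches the target in dimension one and performs well in high-dimensional experiments. Whether it converges to the target in every dimension has been an open question.

We prove that it does not. For every $d\ge12$ there is an open set of initializations and targets, including smooth and everywhere positive densities, for which the error stays above a positive constant forever. This constant, the radius of the open set, and the number of particles beyond which gradient descent is trapped are all independent of $d$. Such traps exist for every Lipschitz scale mixture of Gaussian kernels. For the Gaussian and inverse multiquadric kernels they exist in every dimension $d\ge2$.

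In the opposite direction, we show that for $d\le3$ the energy distance to a bounded, compactly supported density has no compactly supported spurious local minima.

## 1 Introduction

Quadrature, data compression and several generative models replace a distribution $\pi$ on $\mathbb R^d$ by $N$ equally weighted points. A common way to choose the points is to minimize
$$
\mathrm{MMD}^2(\mu,\pi)=\iint K(x-y)\,(\mu-\pi)(dx)\,(\mu-\pi)(dy),\qquad \mu=\frac1N\sum_{j=1}^N\delta_{x_j}. \tag{1}
$$
The choice $K(x)=-|x|$ gives the *energy distance* [SR13]. It has no bandwidth to tune, and it underlies support points [MJ18] and sliced MMD flows [HWAH24].

Gradient descent moves each particle against the gradient of the *witness* $f_{\mu,\pi}=K*(\mu-\pi)$:
$$
\mu_{k+1}=(\mathrm{id}-\gamma_k\nabla f_{\mu_k,\pi})_\#\,\mu_k. \tag{GD}
$$
The continuous-time version is
$$
\partial_t\mu_t=\nabla\cdot(\mu_t\nabla f_{\mu_t,\pi}). \tag{GF}
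$$
Both equations make sense for an arbitrary initial distribution, so they describe the particle system as well as its mean-field limit.

The functional (1) is strictly convex along mixtures. The dynamics, however, can only transport mass, so convexity does not decide whether $\mu_t\to\pi$. Symmetry easily produces stationary points other than $\pi$, but these may be unstable. The substantive question is the following.

*Does the gradient flow of the energy distance converge to the target when the initialization and the target have smooth positive densities? Do spurious local minima become harmless as $N\to\infty$?*

There are good reasons to expect a positive answer. The force exerted by the target does not decay with distance, and the kink of $K$ pushes clustered particles apart. The flow converges in dimension one [DSB+24], and global convergence holds for the related Coulomb kernel [BV25, CCCF26]. We show that both questions nevertheless have a negative answer.

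**Failure of global convergence.** For $d\ge12$ we construct a pair $(\mu_*,\pi_*)$ such that (GF) stays bounded away from the target for all initializations and targets in Wasserstein balls around this pair. At all times, 99% of the mass remains in a set of target probability at most 1%.

**Dimension-free traps for particles.** Gradient descent from i.i.d. particles is trapped with probability at least $1-C/N$. For every large $N$, the objective has a local minimum with error at least $c$, while its global minimum is $O(N^{-1/2})$. For the energy distance, $C$ and $c$ are absolute constants.

**General kernels.** The construction also covers Laplace, Lipschitz Matérn, Gaussian and inverse multiquadric kernels. For the last two it works in the plane.

**Low dimension.** For $d\le3$, a maximum principle excludes spurious local minima of this kind for the energy distance. Some condition on the dimension is therefore needed to construct them.

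Section 2 discusses earlier work and Section 3 states the results. Section 4 presents the mechanism, a cubature formula whose nodes are all local minima of one polynomial. The appendices contain the proofs.

## 2 Related work

The flow (GF) was studied for smooth kernels in [AKSG19], which gives conditional convergence guarantees, observes stalling, and proposes noise injection. Later work changes the discrepancy to improve convergence, see for instance [TSGC26]. When particles have trainable weights or homogeneous features, there are global optimality results for the mean-field flow [CB18]. The landscape of the weighted MMD objective is studied in [LKS26]. Our weights are fixed, as they are in (GF).

For the energy distance on the line, the objective is convex in the quantile function [DSB+24]. The closest work in higher dimension is [BV25]. It proves exponential convergence for the Coulomb kernel on closed manifolds, for regular data. It also shows that a critical point of the energy distance agrees with the target outside a singular set, and leaves global convergence open. For Riesz kernels on the torus that are smoother than the Coulomb kernel, [CCCF26] proves local convergence. Flows of energy kernels and their particle approximations are analyzed in [RSW26], where the long-time behavior of large particle systems and their metastability are raised as open problems. We show that singular critical points can capture smooth solutions permanently.

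For finite $N$, [CKK+26] asks why local minima of the MMD perform well. That paper proves super-convergence for stationary configurations whose MMD tends to zero. Theorem 2 shows that local minimality does not imply this hypothesis.

Several ingredients of our proof have precedents.

- Reduction to radial variables, with a limit as $d\to\infty$, is used for two-layer networks in [MMN18]. That paper also exhibits a failure of mean-field training for a specially designed activation.
- As in [MMM19], we obtain a dimension-free number of particles by measuring sampling errors in a Hilbert norm, and we derive a priori bounds from the monotonicity of the objective.
- Local minimizers of interaction energies in the $W_\infty$ metric are studied in [BCLR13].
- Smooth kernels behave like polynomials at small scales [DF02]. A related expansion yields spurious likelihood optima in [FSWW23].
- The duality between moments and nonnegative polynomials is classical [Sch17].

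## 3 Dimension-free traps

### 3.1 General results

All probability measures are assumed to have a finite first moment. We make the following assumptions.

- **A1.** $K(x)=\int_0^\infty(e^{-u|x|^2}-1)\,\nu(du)$, where $\nu\neq0$ is a positive measure on $(0,\infty)$ with $\int\min(u,1)\,\nu(du)<\infty$.
- **A2.** $K$ is $L$-Lipschitz.
- **A3.** Either $d\ge12$, or $d\ge2$ and $\int u^8\,\nu(du)<\infty$.

Adding a constant to $K$ does not change (1), so A1 and A2 hold for all the kernels listed in the third contribution above. The energy distance has $\nu(du)\propto u^{-3/2}du$. The Gaussian and inverse multiquadric kernels satisfy the moment condition in A3.

We set $\nabla K(0)=0$ and $\nabla f_{\mu,\pi}=(\nabla K)*(\mu-\pi)$. A *solution* of (GF) is a narrowly continuous curve of probability measures that solves it in the sense of distributions. We do not need uniqueness. A run of (GD) is *monotone* if $\mathrm{MMD}(\mu_k,\pi)$ is nonincreasing.

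A constant is called *uniform* if it depends only on $(\nu,d)$, and only on $\nu$ when the support of $\nu$ is infinite. Among the kernels above, the support is finite only for the Gaussian kernel.

**Theorem 1.** *Assume A1–A3. There exist uniform constants $c,\delta_0,\gamma_0>0$, probability measures $\mu_*,\pi_*$ supported in the ball of radius $2$, and a compact set $U$ with the following property. Let*
$$
W_1(\mu_0,\mu_*)\le\delta_0,\qquad W_1(\pi,\pi_*)\le\delta_0. \tag{2}
$$
*Then $\pi(U)\le0.01$, and:*

*(A) Every solution of (GF) started at $\mu_0$ satisfies*
$$
\mathrm{MMD}(\mu_t,\pi)\ge c\quad\text{and}\quad\mu_t(U)\ge0.99\qquad\text{for all }t\ge0. \tag{3}
$$
*(B) Every monotone run of (GD) started at $\mu_0$, with step sizes $0\le\gamma_k\le\gamma_0$, satisfies (3) at all iterations.*

**Remark 3.1.** Condition (2) holds when $\mu_0$ and $\pi$ are the convolutions of $\mu_*$ and $\pi_*$ with a sufficiently narrow Gaussian. Hence smoothness, full support and Gaussian tails do not restore convergence.

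We next state the consequences for finitely many particles.

**Theorem 2.** *In the setting of Theorem 1, there is a uniform constant $C$ such that the following holds whenever $\mu_0$ and $\pi$ satisfy (2).*

*(A) Draw $N$ particles independently from $\mu_0$. With probability at least $1-C/N$, conclusions (A) and (B) of Theorem 1 hold for the dynamics started at their empirical measure.*

*(B) Suppose that $\pi$ has no atoms and $N\ge C$. Then the function $(x_j)_{j\le N}\mapsto\mathrm{MMD}(N^{-1}\sum_j\delta_{x_j},\pi)$ has a local minimum with value at least $c$. Its infimum is at most $C/\sqrt N$.*

### 3.2 Example: the energy distance

Let $K(x)=-|x|$. Theorems 1 and 2 then hold for all $d\ge12$ with absolute constants. The measure $\mu_*$ is the uniform mixture of sixteen spheres of codimension four. Appendix F checks, for bounded densities, that solutions exist and that small constant step sizes give monotone runs.

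No measure $\mu\ne\pi$ is a local minimizer for $W_1$, since $(1-s)\mu+s\pi$ has a smaller discrepancy. That perturbation moves a small mass over a large distance. Small displacements of all particles are described instead by $W_\infty$, and in this metric the landscape depends on the dimension.

**Theorem 3.** *Let $K(x)=-|x|$.*

*(A) Let $d\le3$, and let $\pi$ have a bounded, compactly supported density. Then $\pi$ is the only compactly supported $W_\infty$-local minimizer of $\mathrm{MMD}(\cdot,\pi)$.*

*(B) Let $d\ge12$. Then $\pi_*$ has a smooth, compactly supported density, and $\mu_*\neq\pi_*$ is a strict $W_\infty$-local minimizer of $\mathrm{MMD}(\cdot,\pi_*)$.*

**Remark 3.2.** We do not settle the dimensions $4\le d\le11$ for the energy distance. Theorem 3(A) concerns the landscape and does not assert convergence of the flow. Our constants are small and not explicit. The initializations form an open set that we choose, and we do not know whether some target traps a standard Gaussian initialization.

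## 4 Connection with cubature formulas

A spurious minimum requires the witness to have a local minimum at every point of the support of $\mu$. This is hard to arrange, because excess mass at a point tends to create a peak there.

Suppose that the kernel is smooth and that both measures live at a small scale. The Taylor coefficients of the witness are then governed by the moments of $\mu-\pi$. If $\mu$ has the same moments up to degree $D$ as a smooth density, we can perturb that density to prescribe the sign and shape of all small moment differences. The witness can thus be made to resemble a multiple of any polynomial of degree $D$. It remains to find one such polynomial that has a well at every atom of $\mu$.

On the line this is impossible: $n$ wells require degree $2n$, whereas $n$ nodes integrate a density exactly only up to degree $2n-1$. In higher dimension the obstruction disappears.

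**Lemma 1.** *Let $(p,D)=(4,4)$, or let $p\ge2$ and $D=8$. There exist a polynomial $P$ of degree $D$ on $\mathbb R^p$, distinct nondegenerate local minima $v_1,\dots,v_n$ of $P$, with $n=(D/2)^p$, and a probability density $\varphi\in C_c^\infty(\mathbb R^p)$ such that*
$$
\frac1n\sum_{i=1}^nG(v_i)=\int G\varphi\qquad\text{for all polynomials $G$ of degree at most $D$.} \tag{4}
$$

For $(p,D)=(4,4)$, the polynomial is $\sum_j(z_j^2-1)^2+\eta\sum_{i<j<l}z_iz_jz_l$, with $\eta>0$ small.

Let $\mathcal B\subset\mathbb R^p$ be the closed ball of radius $1/2$ about the origin. For $k\in C^{2D}(\mathcal B\times\mathcal B)$, define the matrix
$$
M(k)_{\alpha\beta}=\frac{\partial_z^\alpha\partial_{z'}^\beta k(0,0)}{\alpha!\,\beta!},\qquad1\le|\alpha|,|\beta|\le D.
$$

**Proposition 1.** *Let $p,D,n$ be as in Lemma 1. Let $\mathcal K$ be a compact subset of $C^{2D}(\mathcal B\times\mathcal B)$ on which $M(k)$ is invertible. There are $r,\lambda>0$ such that, for each $k\in\mathcal K$, there exist points $z_1,\dots,z_n$ and a smooth probability density $q$ supported in $\mathcal B$ with these properties.*

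*(i) The closed balls $B(z_i,2r)$ are disjoint, lie in the interior of $\mathcal B$, and have total $q$-mass at most $1/200$.*

*(ii) The function $F(z)=\frac1n\sum_ik(z,z_i)-\int k(z,z')q(z')\,dz'$ satisfies $\nabla F(z_i)=0$ and $\nabla^2F\succeq\lambda I$ on $B(z_i,2r)$, for every $i$.*

The kernel $-|x|$ is not smooth enough for Proposition 1. We therefore replace each point by a sphere. The averaged interaction between two spheres of dimension at least $8$ is of class $C^8$. Adding $p=4$ transverse directions gives the dimension $12$.

## A Notations

Balls $B(z,r)$ are closed. Write $K(x)=\psi(|x|^2)$, where $\psi(s)=\int(e^{-us}-1)\,\nu(du)$. Then $K\le K(0)=0$, and $K$ is smooth away from the origin. Assumption A2 reads
$$
|\psi'(s)|\le L/(2\sqrt s). \tag{5}
$$
We always have $|\nabla f_{\mu,\pi}|\le2L$. This vector field is the classical gradient of $f_{\mu,\pi}$ if $K\in C^1$, or if neither measure has atoms.

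Let $\mathbb E_u$ denote expectation over $\xi\sim\mathsf N(0,2uI)$. For a signed measure $\sigma$ of total mass zero, with Fourier transform $\hat\sigma$, set
$$
\|\sigma\|^2=\iint K(x-y)\,\sigma(dx)\,\sigma(dy)=\int\mathbb E_u|\hat\sigma(\xi)|^2\,\nu(du). \tag{6}
$$
This is a Hilbert norm, and $\mathrm{MMD}(\mu,\pi)=\|\mu-\pi\|$. Since $K$ is Lipschitz,
$$
\sup|f_{\mu,\pi}|\le L\,W_1(\mu,\pi),\qquad\|\mu-\pi\|^2\le2L\,W_1(\mu,\pi). \tag{7}
$$
If $X_j\sim\mu_j$ are independent and $X_j'$ are independent copies, the cross terms vanish and
$$
\mathbb E\Big\|\frac1N\sum_{j}(\delta_{X_j}-\mu_j)\Big\|^2=-\frac1{N^2}\sum_j\mathbb EK(X_j-X_j')\le\frac L{N^2}\sum_j\mathbb E|X_j-X_j'|. \tag{8}
$$

## B Proofs for Section 4

### B.1 Proof of Lemma 1

**Step 1. The polynomial.** Let $\ell=D/2$. Define
$$
\begin{aligned}
&T(x)=x^2-1,&&Q(z)=\textstyle\sum_{i<j<l}z_iz_jz_l&&\text{if }D=4,\\
&T(x)=(x-1)(x-2)(x-3)(x-4),&&Q(z)=\textstyle\sum_{i<j}z_i^2z_j^2&&\text{if }D=8.
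\end{aligned}
$$
Let $\Gamma=\{T=0\}^p$ and $P(z)=\sum_jT(z_j)^2+\eta Q(z)$.

At $\eta=0$, every $w\in\Gamma$ is a nondegenerate minimum. For small $\eta>0$, the implicit function theorem gives nondegenerate local minima $v(w)=w+O(\eta)$. The equation $\partial_jP(v(w))=0$ yields
$$
T(v(w)_j)=-\eta\,y_j(w)+O(\eta^2),\qquad y_j(w):=\frac{\partial_jQ(w)}{2T'(w_j)}. \tag{9}
$$

**Step 2. The displacements have high degree.** Call a polynomial *reduced* if its degree in each variable is less than $\ell$. Every function on $\Gamma$ has a unique reduced representative. Let $\mathcal R$ be the space of reduced polynomials of total degree at most $\ell$. We claim that
$$
\textstyle\sum_ja_jy_j\in\mathcal R\quad\Longrightarrow\quad a=0. \tag{10}
$$

If $D=4$, then $1/w_j=w_j$ on $\Gamma$, so
$$
\sum_ja_jy_j=\frac14\sum_{i<j<l}(a_i+a_j+a_l)\,w_iw_jw_l.
$$
Membership in $\mathcal R$ forces all four triple sums to vanish, and hence $a=0$.

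If $D=8$, then $y_j=(w_j/T'(w_j))\sum_{i\ne j}w_i^2$. The cubic that interpolates $x/T'(x)$ at $x=1,\dots,4$ has leading coefficient $\sum_{x=1}^4x/T'(x)^2>0$. The degree-five part of the reduced representative is therefore a positive multiple of $\sum_ja_j\sum_{i\ne j}z_j^3z_i^2$. These monomials are distinct, so again $a=0$.

**Step 3. No polynomial vanishes doubly at all the minima.** The products $\prod_jT(z_j)^{k_j}z_j^{l_j}$, with $0\le l_j<\ell$, form a basis that is triangular with respect to the monomials. Hence each polynomial of degree at most $2\ell$ can be written uniquely as
$$
G(z)=\sum_{i,j}A_{ij}T(z_i)T(z_j)+\sum_jB_j(z)T(z_j)+B_0(z).
$$
Here $A$ is a constant symmetric matrix, $B_1,\dots,B_p\in\mathcal R$, and $B_0$ is reduced.

Fix a norm on polynomials of degree at most $D$. Suppose that $\|G\|=1$ and that $G$ and $\nabla G$ vanish at every $v(w)$. Put $\beta=\max_{j\ge1}\|B_j\|$. The implied constants below do not depend on $G$ or $\eta$.

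For small $\eta$, the norm of a reduced polynomial is comparable to its largest absolute value at the points $v(w)$. So (9) and $G(v(w))=0$ give $\|B_0\|=O(\eta^2+\eta\beta)$. Next,
$$
\partial_iG=T'(z_i)\Big[2\sum_jA_{ij}T(z_j)+B_i\Big]+\sum_jT(z_j)\,\partial_iB_j+\partial_iB_0.
$$
Evaluating at $v(w)$, where $T'(z_i)$ is bounded away from zero, we get
$$
B_i(w)=2\eta\sum_jA_{ij}y_j(w)+O(\eta^2+\eta\beta)\qquad(w\in\Gamma).
$$
This first gives $\beta=O(\eta)$. Dividing by $2\eta$, we then see that $\sum_jA_{ij}y_j$ is within $O(\eta)$ of $\mathcal R$. By (10), $A=O(\eta)$. Thus $\|G\|=O(\eta)$, a contradiction for small $\eta$.

Fix such an $\eta$, and label the points $v(w)$ as $v_1,\dots,v_n$.

**Step 4. The density.** Let $\mathcal C$ be the convex cone of functionals $G\mapsto\int G\varphi$ on polynomials of degree at most $D$, with $0\le\varphi\in C_c^\infty$. Its closure contains all point evaluations. It therefore contains $\mathcal L:G\mapsto n^{-1}\sum_iG(v_i)$.

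If $\mathcal L$ were on the boundary of $\overline{\mathcal C}$, a supporting hyperplane would give a nonzero polynomial $G\ge0$ with $\mathcal L(G)=0$. Then $G$ and $\nabla G$ would vanish at every $v_i$, contradicting Step 3. So $\mathcal L$ is in the interior of $\overline{\mathcal C}$, which equals the interior of $\mathcal C$ by convexity. This proves (4). Taking $G=1$ shows that $\varphi$ has mass one. ∎

### B.2 Proof of Proposition 1

Take $P=\sum_\alpha P_\alpha z^\alpha$, the points $v_i$, and $\varphi$ from Lemma 1. Let $\mathcal Z$ be a ball about the origin that contains $\operatorname{supp}\varphi$ and every $B(v_i,1)$.

There is $\lambda_P>0$ such that, for all small $\omega\in(0,1/3)$, the balls $B(v_i,3\omega)$ are disjoint, have total $\varphi$-mass at most $1/400$, and carry the bound $\nabla^2P\succeq2\lambda_PI$.

We will fix a small $\omega$ and a small amplitude $\tau>0$, and then let the scale $\varepsilon$ tend to zero. By compactness of $\mathcal K$, the matrices $M^{-1}=M(k)^{-1}$ are bounded, and the derivatives of $k$ up to order $2D$ are equicontinuous. All estimates below are therefore uniform in $k$.

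**Step 1. Prescribing moments.** For $1\le|\alpha|,|\beta|\le D$, define
$$
h_\alpha(z)=\frac{\partial_1^\alpha k(0,z)-\partial_1^\alpha k(0,0)}{\alpha!},\qquad g_\beta(z)=\varepsilon^{-|\beta|}\sum_\alpha(M^{-1})_{\beta\alpha}\,h_\alpha(\varepsilon z),
$$
where $\partial_1$ acts on the first argument. Taylor's theorem gives $h_\alpha(z)=\sum_\beta M_{\alpha\beta}z^\beta+o(|z|^D)$. Hence
$$
g_\beta(z)=z^\beta+o(\varepsilon^{D-|\beta|})\qquad\text{uniformly on }\mathcal Z. \tag{11}
$$
Set $g_0=1$ and $\kappa_0=0$. For $1\le|\beta|\le D$, set
$$
\kappa_\beta=\tau\sum_{1\le|\alpha|\le D}(M^{-1})_{\beta\alpha}\,\varepsilon^{2D-|\alpha|-|\beta|}P_\alpha=O(\tau\varepsilon^{D-|\beta|}).
$$
Given $\zeta=(\zeta_i)\in\prod_iB(v_i,\omega)$, we seek a polynomial $R_\zeta$ of degree at most $D$ such that the signed measure $\sigma_\zeta=n^{-1}\sum_i\delta_{\zeta_i}-(1+R_\zeta)\varphi$ satisfies
$$
\int g_\beta\,d\sigma_\zeta=\kappa_\beta,\qquad0\le|\beta|\le D. \tag{12}
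$$
This is the square linear system
$$
\int g_\beta R_\zeta\,\varphi=\frac1n\sum_ig_\beta(\zeta_i)-\int g_\beta\,\varphi-\kappa_\beta.
$$
By (11), its matrix tends to the Gram matrix of the monomials in $L^2(\varphi)$, which is invertible. By (4) and (11), its right side is $O(\omega+\tau)+o(1)$.

Fix $\omega$ and $\tau$ small enough. For all small $\varepsilon$, the solution then satisfies $\sup_{\mathcal Z}|R_\zeta|\le1$ and depends continuously on $\zeta$. In particular, $(1+R_\zeta)\varphi$ is a probability density bounded by $2\varphi$.

The measure $\sigma_\zeta$ has mass zero and total variation at most $2$. By (11) and (12), $\int z^\beta d\sigma_\zeta=O(\varepsilon^{D-|\beta|})$. A Taylor expansion to order $D-1$ now gives
$$
\Big|\int\chi(\varepsilon z)\,\sigma_\zeta(dz)\Big|\le C\varepsilon^D\|\chi\|_{C^D(\mathcal B)}\qquad\text{for all }\chi\in C^D(\mathcal B). \tag{13}
$$

**Step 2. The witness is close to $P$.** Let $F_\zeta(z)=\int k(\varepsilon z,\varepsilon z')\,\sigma_\zeta(dz')$. For $1\le|\alpha|\le D$, equation (12) gives
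$$
\frac{\partial^\alpha F_\zeta(0)}{\alpha!}=\varepsilon^{|\alpha|}\int h_\alpha(\varepsilon z')\,\sigma_\zeta(dz')=\varepsilon^{|\alpha|}\sum_\beta M_{\alpha\beta}\,\varepsilon^{|\beta|}\kappa_\beta=\tau\varepsilon^{2D}P_\alpha.
$$
For $|\alpha|=D$ and $z\in\mathcal Z$, apply (13) to $\chi=\partial_1^\alpha k(\varepsilon z,\cdot)-\partial_1^\alpha k(0,\cdot)$, whose $C^D$ norm is $o(1)$. We obtain
$$
\partial^\alpha F_\zeta(z)-\partial^\alpha F_\zeta(0)=\varepsilon^D\int\chi(\varepsilon z')\,\sigma_\zeta(dz')=o(\varepsilon^{2D}).
$$
By Taylor's theorem, uniformly in $\zeta$,
$$
\frac{F_\zeta-F_\zeta(0)}{\tau\varepsilon^{2D}}\longrightarrow P-P(0)\qquad\text{in }C^2(\mathcal Z). \tag{14}
$$

**Step 3. Placing the atoms at the minima.** Fix $\varepsilon$ small, with $\varepsilon\mathcal Z$ in the interior of $\mathcal B$. By (14), we have $\nabla^2F_\zeta\succeq\tau\varepsilon^{2D}\lambda_PI$ on $B(v_i,3\omega)$, and the unique minimizer of $F_\zeta$ on this ball lies in $B(v_i,\omega)$.

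These minimizers depend continuously on $\zeta$. By Brouwer's theorem, there is $\zeta$ for which the $i$-th minimizer equals $\zeta_i$ for every $i$. Set
$$
z_i=\varepsilon\zeta_i,\qquad q(z)=\varepsilon^{-p}\big((1+R_\zeta)\varphi\big)(z/\varepsilon),\qquad r=\varepsilon\omega,\qquad\lambda=\tau\lambda_P\,\varepsilon^{2D-2}.
$$
Then $F(\varepsilon z)=F_\zeta(z)$ and $B(\zeta_i,2\omega)\subset B(v_i,3\omega)$, so (i) and (ii) hold. ∎

## C Proof of Theorem 1

We first construct $\mu_*$ and $\pi_*$. We then prove two estimates. As long as $\mu_t$ is close to $\mu_*$, no mass leaves the wells (Lemma 3). As long as no mass leaves the wells, $\mu_t$ stays close to $\mu_*$ (Lemma 4). Proposition 2 combines them.

### C.1 The reduced kernel

We define probability measures $\rho_z$ on $\mathbb R^d$, for $z\in\mathcal B$, and a map $\Pi:\mathbb R^d\to\mathbb R^p$.

- **Points ($2\le d\le11$).** Take $p=d$, $D=8$, $\rho_z=\delta_z$ and $\Pi=\mathrm{id}$.
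- **Spheres ($d\ge12$).** Take $p=D=4$ and $m=d-3\ge9$. For $z=(a,b)\in\mathbb R^3\times\mathbb R$, let $\rho_z$ be the law of $(a,(1+b)\theta)$, with $\theta$ uniform on $\mathbb S^{m-1}$. Set $\Pi(x',x'')=(x',|x''|-1)$ for $(x',x'')\in\mathbb R^3\times\mathbb R^m$.

In both cases let $k_d(z,z')=\iint K(x-y)\,\rho_z(dx)\,\rho_{z'}(dy)$. For spheres, also define
$$
k_\infty(z,z')=\psi\big(|a-a'|^2+(1+b)^2+(1+b')^2\big).
$$

**Lemma 2.** *The kernel $k_d$ belongs to $C^{2D}(\mathcal B\times\mathcal B)$, and $M(k_d)\succ0$. As $d\to\infty$, we have $k_d\to k_\infty$ in $C^8$. If the support of $\nu$ is infinite, then also $M(k_\infty)\succ0$.*

*Proof.* **Regularity.** For points, the condition $\int u^8\nu(du)<\infty$ permits sixteen differentiations under the integral in A1.

For spheres, let $\Theta$ be the first coordinate of $\theta$. Then
$$
k_d(z,z')=\mathbb E\,\psi(|w|^2),\qquad w=\Big(z-z',\ \sqrt{2(1+b)(1+b')(1-\Theta)}\Big)\in\mathbb R^5.
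$$
For $j\ge1$, (5) gives
$$
|\psi^{(j)}(s)|=\int u^je^{-us}\,\nu(du)\le C_js^{1-j}|\psi'(s/2)|\le C_jLs^{1/2-j}.
$$
So the $j$-th derivatives of $w\mapsto\psi(|w|^2)$ are $O(L|w|^{1-j})$. The derivatives of $w$ in $(z,z')$ are bounded uniformly in $\Theta$, and $|w|^2\ge(1-\Theta)/2$. The $j$-th derivatives of the integrand in $(z,z')$ are therefore $O(L(1-\Theta)^{(1-j)/2})$. Interpolating between $j=8$ and $j=9$, we obtain
$$
\|k_d\|_{C^{8,1/2}}\le CL\;\mathbb E(1-\Theta)^{-15/4}.
$$
The variable $(1-\Theta)/2$ has law $\mathrm{Beta}(h,h)$, with $h=(m-1)/2\ge4$. For $0<s<h$, its moment of order $-s$ is
$$
\frac{\Gamma(h-s)\,\Gamma(2h)}{\Gamma(h)\,\Gamma(2h-s)},
$$
which tends to $2^s$ as $h\to\infty$. Hence
$$
\sup_{m\ge9}\ \mathbb E(1-\Theta)^{-15/4}<\infty. \tag{15}
$$
Since $\Theta\to0$ in probability, $k_d\to k_\infty$ pointwise. The Arzelà–Ascoli theorem upgrades this to convergence in $C^8$.

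**Nondegeneracy.** For a nonzero real vector $(e_\alpha)$, let $\mathcal D\chi=\sum_{1\le|\alpha|\le D}e_\alpha\partial^\alpha\chi(0)/\alpha!$. Then $e^{\mathsf T}M(k)e=(\mathcal D\otimes\mathcal D)k$.

Split $\nu$ into its restriction to a compact interval $J\subset(0,\infty)$, with $\nu(J)>0$, and a remainder. The remainder contributes a $C^{2D}$ kernel that is positive semidefinite on measures of mass zero. Since $\mathcal D$ is a limit of finite differences of mass zero, this contribution is nonnegative. Therefore
$$
e^{\mathsf T}M(k_d)e\ge\int_J\mathbb E_u\big|\mathcal D\hat\rho_z(\xi)\big|^2\,\nu(du).
$$
The function $\mathcal D\hat\rho_z$ is the Fourier transform of the compactly supported distribution $\mathcal D\rho_z$. That distribution is nonzero, because it maps $\chi\circ\Pi$ to $\mathcal D\chi$. The right side is thus positive.

For $k_\infty$, the same argument applies with $\hat\rho_z(\xi)$ replaced by $e^{i\xi\cdot a}e^{-u(1+b)^2}$, where $\xi\in\mathbb R^3$. At $b=0$, the derivative $\partial_b^je^{-u(1+b)^2}$ is $e^{-u}$ times a polynomial in $u$ of degree exactly $j$. Applying $\mathcal D$ therefore gives $e^{-u}$ times a nonzero polynomial in $(\xi,u)$, of degree at most four in $u$. This polynomial vanishes identically in $\xi$ for at most four values of $u$. It suffices to choose $J$ with five points of $\operatorname{supp}\nu$ in its interior. ∎

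### C.2 Construction of the trap

If $d\ge12$ and $\nu$ has infinite support, apply Proposition 1 to the compact family $\{k_d:d\ge12\}\cup\{k_\infty\}$. Otherwise apply it to $\{k_d\}$. There are only finitely many dimensions below $12$, so $n,r,\lambda$ are controlled by uniform constants. Define
$$
\mu_*=\frac1n\sum_i\rho_{z_i},\qquad\pi_*=\int\rho_z\,q(z)\,dz,\qquad f_*=f_{\mu_*,\pi_*},\qquad\Delta=\|\mu_*-\pi_*\|.
$$
Both measures are supported in $B(0,2)$, and $\pi_*$ has a smooth density. By (7), $\sup|f_*|\le4L$ and $\Delta^2\le8L$.

Let $S_i=\operatorname{supp}\rho_{z_i}$, so that $\operatorname{dist}(x,S_i)=|\Pi x-z_i|$. The *wells* are the disjoint compact sets
$$
U_i=\{x:\operatorname{dist}(x,S_i)\le r\},\qquad\text{and we put }U=\textstyle\bigcup_iU_i.
$$
Suppose that $\operatorname{dist}(x,S_i)\le2r$, and let $\bar x$ be the nearest point of $S_i$. Then $f_*(x)=F(\Pi x)$; for spheres this follows from rotation invariance. Also, $\Pi$ maps the segment from $\bar x$ to $x$ isometrically onto the segment from $z_i$ to $\Pi x$. Proposition 1(ii) gives
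$$
f_*(x)\ge F(z_i)=f_*|_{S_i},\qquad\langle x-\bar x,\nabla f_*(x)\rangle\ge\lambda|x-\bar x|^2. \tag{16}
$$

### C.3 Bound on the force

**Lemma 3.** *There is a uniform $\delta_1>0$ with the following property. If $\tilde\mu\in\{\mu_*,\pi_*\}$ and $\mu$ is a probability measure with $\|\mu-\tilde\mu\|\le\delta_1$, then $\sup_x|\nabla f_{\mu,\tilde\mu}(x)|\le\lambda r/8$.*

*Proof.* Let $\sigma=\mu-\tilde\mu$. Write $K=K_1+K_2$ by splitting the integral in A1 into $u\le u_1$ and $u>u_1$. For a unit vector $e$, the Cauchy–Schwarz inequality and (6) give
$$
|e\cdot\nabla K_1*\sigma|\le\int_{u\le u_1}\mathbb E_u\big[|e\cdot\xi|\,|\hat\sigma(\xi)|\big]\,\nu(du)\le\Big(\int_{u\le u_1}2u\,\nu(du)\Big)^{1/2}\|\sigma\|. \tag{17}
$$
If $\int u\,\nu(du)<\infty$, take $u_1=\infty$ and the proof is complete.

Otherwise we are in the spherical case, and $\nu$ has unbounded support. Given $u_0>0$, choose $u_1$ so that $\nu_0:=\nu([u_0,u_1/2])>0$. Set
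$$
H(x)=\frac1{\nu_0}\int_{[u_0,u_1/2]}e^{-u|x|^2}\,\nu(du).
$$
By (5),
$$
|\nabla K_2(x)|\le2|x|\,e^{-u_1|x|^2/2}\,|\psi'(|x|^2/2)|\le\sqrt2\,L\,H(x).
$$
As in (17), $|H*\sigma|\le\nu_0^{-1/2}\|\sigma\|$. Moreover, for every $x$ and every $z\in\mathcal B$,
$$
\Big(\int e^{-u_0|x-y|^2}\rho_z(dy)\Big)^2\le\mathbb E_{u_0}|\hat\rho_z(\xi)|^2=\mathbb E\,e^{-2u_0(1+b)^2(1-\Theta)}\le\frac2{u_0}\,\mathbb E(1-\Theta)^{-1}.
$$
Since $\tilde\mu$ is a mixture of the measures $\rho_z$, (15) gives $H*\tilde\mu\le Cu_0^{-1/2}$ with an absolute constant. Therefore
$$
|\nabla K_2*\sigma|\le\sqrt2L\,(H*\mu+H*\tilde\mu)\le\sqrt2L\big(2Cu_0^{-1/2}+\nu_0^{-1/2}\|\sigma\|\big).
$$
Choose $u_0$ large, then $u_1$, and finally $\delta_1$ small. ∎

We record two consequences. First, $|\nabla f_*|\ge\lambda r$ at distance $r$ from $S_i$, by (16). Applying Lemma 3 to the pair $(\mu_*,\pi_*)$ therefore shows that
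$$
\Delta>\delta_1. \tag{18}
$$
Second, suppose that $\|\mu-\mu_*\|\le\delta_1$ and $\|\pi-\pi_*\|\le\delta_1$. Then $|\nabla f_{\mu,\pi}-\nabla f_*|\le\lambda r/4$, and (16) gives
$$
\langle x-\bar x,\nabla f_{\mu,\pi}(x)\rangle\ge\lambda r^2/8\qquad\text{whenever }\ r/2\le\operatorname{dist}(x,S_i)\le2r. \tag{19}
$$

### C.4 Bound on the distance to the trap

Fix a uniform $\delta>0$ such that
$$
\delta\le\delta_1/4,\qquad n\delta\le0.01,\qquad6\sqrt{8L}\,\delta+9\delta^2+16Ln\delta\le\delta_1^2/4.
$$
We say that $\mu$ *fills the wells* if $\mu(U_i)\ge1/n-\delta$ for all $i$. We call $(\mu_0,\pi)$ *admissible* if $\mu_0$ fills the wells, $\|\mu_0-\mu_*\|\le\delta$ and $\|\pi-\pi_*\|\le\delta$.

**Lemma 4.** *Let $(\mu_0,\pi)$ be admissible. If $\mu$ fills the wells and $\|\mu-\pi\|\le\|\mu_0-\pi\|$, then*
$$
\|\mu-\mu_*\|\le\delta_1/2,\qquad\|\mu-\pi\|\ge\delta_1/4,\qquad\mu(U)\ge0.99.
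$$

*Proof.* The triangle inequality gives $\|\mu-\pi_*\|\le\Delta+3\delta$. We also have the identity
$$
\|\mu-\pi_*\|^2=\Delta^2+2\int f_*\,d(\mu-\mu_*)+\|\mu-\mu_*\|^2. \tag{20}
$$
For each $i$, match mass $1/n-\delta$ of $\mu$ in $U_i$ with the same mass of $\mu_*$ on $S_i$. By (16), the matched parts contribute a nonnegative amount to the integral. Each measure has unmatched mass $n\delta$, so the integral is at least $-8Ln\delta$. Thus
$$
\|\mu-\mu_*\|^2\le6\Delta\delta+9\delta^2+16Ln\delta\le\delta_1^2/4.
$$
By (18), $\|\mu-\pi\|\ge\Delta-\delta_1/2-\delta\ge\delta_1/4$. Finally, $\mu(U)\ge1-n\delta$. ∎

### C.5 Trapping for all times

Set $c=\delta_1/4$ and $\gamma_0=\min\{r/(4L),\ \lambda r^2/(16L^2)\}$.

**Proposition 2.** *If $(\mu_0,\pi)$ is admissible, then conclusions (A) and (B) of Theorem 1 hold.*

*Proof.* **Continuous time.** The velocity $v_t=-\nabla f_{\mu_t,\pi}$ is Borel and bounded by $2L$. We use the superposition principle [AGS08, Theorem 8.2.1]. On any bounded time interval, it represents a narrowly continuous solution of the continuity equation with such a velocity as $\mu_t=\mathrm{Law}(X_t)$, where $X$ is a random absolutely continuous path with $\dot X_t=v_t(X_t)$ for almost every $t$. The paths are $2L$-Lipschitz. By (7), $t\mapsto\mu_t$ is continuous for $\|\cdot\|$.

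For a Lipschitz path $Z$, we have $\frac d{dt}K(Z_t)=\langle\nabla K(Z_t),\dot Z_t\rangle$ for almost every $t$. This includes times at which $Z_t=0$: there $K(Z_t)$ is maximal, so its derivative vanishes whenever it exists. Let $X'$ be an independent copy of $X$, and let $Y\sim\pi$ be independent of both. Since $\nabla K$ is odd,
$$
\frac d{dt}\|\mu_t-\pi\|^2=\frac d{dt}\,\mathbb E\big[K(X_t-X_t')-2K(X_t-Y)\big]=-2\,\mathbb E|v_t(X_t)|^2\le0
$$
for almost every $t$. The function being differentiated is Lipschitz, so it is nonincreasing.

Let $t_*$ be the first time at which $\|\mu_t-\mu_*\|=\delta_1$, and suppose that $t_*<\infty$. For almost every $t<t_*$ with $r<\operatorname{dist}(X_t,S_i)<2r$, (19) gives
$$
\frac d{dt}\operatorname{dist}(X_t,S_i)^2\le2\langle X_t-\bar X_t,v_t(X_t)\rangle<0.
$$
A path that starts in $U_i$ therefore remains there up to time $t_*$. So $\mu_{t_*}$ fills the wells, and Lemma 4 gives $\|\mu_{t_*}-\mu_*\|\le\delta_1/2$. This is a contradiction.

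Hence $t_*=\infty$, and $\mu_t$ fills the wells at all times. Lemma 4 gives (3).

**Discrete time.** We show by induction that $\mu_k$ fills the wells. If it does, monotonicity and Lemma 4 imply that (19) holds for $\mu_k$. Let $x\in U_i$ and $x^+=x-\gamma_k\nabla f_{\mu_k,\pi}(x)$.

If $|x-\bar x|\le r/2$, then $|x^+-\bar x|\le r/2+2L\gamma_k\le r$. Otherwise,
$$
|x^+-\bar x|^2\le|x-\bar x|^2-\gamma_k\lambda r^2/4+4L^2\gamma_k^2\le r^2.
$$
In both cases $x^+\in U_i$, so $\mu_{k+1}$ fills the wells. Lemma 4 again gives (3). ∎

To finish the proof of Theorem 1, choose $\delta_0\le1$ such that $\sqrt{2L\delta_0}\le\delta/2$ and $\delta_0/r\le\min\{\delta/2,1/200\}$. Under (2), the bound (7) and Markov's inequality for an optimal coupling give
$$
\|\mu_0-\mu_*\|\le\frac\delta2,\qquad\|\pi-\pi_*\|\le\frac\delta2,\qquad\mu_0(U_i)\ge\frac1n-\frac\delta2. \tag{21}
$$
The pair $(\mu_0,\pi)$ is thus admissible, and Proposition 2 applies. By Proposition 1(i), the $r$-neighborhood of $U$ has $\pi_*$-mass at most $1/200$. Hence $\pi(U)\le1/200+\delta_0/r\le0.01$. ∎

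## D Proof of Theorem 2

**Part (A).** Let $\hat\mu$ be the empirical measure. Two independent draws from $\mu_0$ are at expected distance at most $4+2\delta_0\le6$. By (8) and Chebyshev's inequality,
$$
\mathbb P\big(\|\hat\mu-\mu_0\|>\delta/2\big)\le\frac{24L}{N\delta^2},\qquad\mathbb P\big(\hat\mu(U_i)<\mu_0(U_i)-\delta/2\big)\le\frac1{N\delta^2}.
$$
By (21), the pair $(\hat\mu,\pi)$ is admissible with probability at least $1-(24L+n)/(N\delta^2)$. Now apply Proposition 2.

**Part (B).** The bound on the infimum follows from (8), applied to independent draws from $\pi$.

Choose $N_i\in\{\lfloor N/n\rfloor,\lceil N/n\rceil\}$ with sum $N$, and let $\Omega=\prod_iU_i^{N_i}$. For $N\ge1/\delta$, every configuration in $\Omega$ fills the wells. Draw $N_i$ points independently from each $\rho_{z_i}$. By (7) and (8), their empirical measure $\hat\mu$ satisfies
$$
\mathbb E\|\hat\mu-\mu_*\|^2\le(4L+8Ln)/N.
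$$
For $N\ge C$, some configuration in $\Omega$ therefore forms an admissible pair with $\pi$.

Let $(x_j)$ minimize the MMD over the compact set $\Omega$, and let $\mu$ be its empirical measure. Lemma 4 applies to $\mu$. Thus $\|\mu-\pi\|\ge c$, and (19) holds.

Suppose that some $x_j\in U_i$ is at distance exactly $r$ from $S_i$. Move it to $x_j-s(x_j-\bar x_j)$, which lies in $U_i$ for small $s>0$. Its interaction with any particle at the same position cannot increase, since $K\le K(0)$. All other terms are differentiable, because $\pi$ has no atoms. The change in $\mathrm{MMD}^2$ is at most
$$
-\frac{2s}N\langle x_j-\bar x_j,\nabla f_{\mu,\pi}(x_j)\rangle+o(s),
$$
which is negative by (19). This contradicts minimality. So $(x_j)$ lies in the interior of $\Omega$, and it is an unconstrained local minimum. ∎

## E Proof of Theorem 3

**Part (A).** Let $\mu$ be a compactly supported $W_\infty$-local minimizer, and let $f=f_{\mu,\pi}=|\cdot|*(\pi-\mu)$. This function is bounded and Lipschitz. It suffices to show that $f$ is constant, since then $\|\mu-\pi\|^2=\int f\,d(\mu-\pi)=0$.

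Every $x\in\operatorname{supp}\mu$ is a local minimum of $f$, by the following argument from [BCLR13]. Otherwise there are points $y$ arbitrarily close to $x$ with $f(y)<f(x)$. Take a small ball about $x$ on which $f>f(y)$, and move a fraction $s$ of its mass to $y$. This is a small perturbation in $W_\infty$. It lowers $\mathrm{MMD}^2$ by a positive multiple of $s$, up to $O(s^2)$, which is a contradiction.

*Dimension one.* Here $f'$ is twice the difference between the distribution functions of $\pi$ and $\mu$. An atom of $\mu$ would create a concave kink, which cannot be a local minimum. So $f\in C^1$, and the two distribution functions agree on $\operatorname{supp}\mu$ and at $\pm\infty$. On each complementary interval, one is constant and the other is monotone. They therefore agree everywhere.

*Dimensions two and three.* Write $V^\mu=|\cdot|^{-1}*\mu$ and $g=V^\pi-V^\mu$. The distributional Laplacian of $f$ is $(d-1)g$. The potential $V^\pi$ is bounded and continuous, so $g$ is upper semicontinuous. If $g(x)<0$, then $f$ is strictly superharmonic near $x$ and has no local minimum there. Hence $V^\mu\le V^\pi$ on $\operatorname{supp}\mu$, and $\int V^\mu d\mu<\infty$.

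We now use the domination principle [Lan72, Theorems 1.27 and 1.29]. For the kernel $|x|^{\alpha-d}$, with $0<\alpha\le2$ and $\alpha<d$, it states the following. If $\mu$ has finite energy and its potential is bounded $\mu$-almost everywhere by the potential of another positive measure, then this bound holds everywhere. Taking $\alpha=d-1$ gives $g\ge0$ on $\mathbb R^d$.

Thus $f$ is bounded and subharmonic. If $d=2$, it is constant by Liouville's theorem.

Let $d=3$, and let $\mathcal O$ be the unbounded component of the complement of $\operatorname{supp}\mu$. On $\mathcal O$, the function $g$ is nonnegative and superharmonic. If it were positive somewhere in $\mathcal O$, the minimum principle would give $g(x)\ge c'/|x|$ for some $c'>0$ and all large $|x|$. But $g=O(|x|^{-2})$, because $\mu$ and $\pi$ have equal mass. So $g=0$ on $\mathcal O$.

It follows that $\nabla f$ is harmonic on $\mathcal O$. It is continuous on $\mathbb R^3$, since $\mu$ has no atoms. It vanishes on $\partial\mathcal O\subset\operatorname{supp}\mu$ and at infinity, so it vanishes on $\mathcal O$. Hence $\nabla f$ has compact support, which forces $\int g=0$. As $g\ge0$, the function $f$ is harmonic and bounded, and therefore constant.

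**Part (B).** The smoothness of $\pi_*$ was noted in Section C.2, and $\mu_*\ne\pi_*$ by (18). If $W_\infty(\mu,\mu_*)\le r$, then $\mu(U_i)=1/n$ for every $i$. Equations (16) and (20) give
$$
\|\mu-\pi_*\|^2\ge\|\mu_*-\pi_*\|^2+\|\mu-\mu_*\|^2.
$$
So $\mu_*$ is a strict local minimizer. ∎

## F Existence of solutions and monotone step sizes

The proofs above do not use this appendix. It confirms that the theorems apply to the usual dynamics of the energy distance.

Let $K=-|\cdot|$ and $d\ge2$, and let $\pi$ have a bounded density. Then $A=\sup_x\int|x-y|^{-1}\pi(dy)$ is finite, and the Hessian of $|\cdot|*\pi$ lies between $0$ and $AI$.

**Step sizes.** Up to a constant, $\frac12\mathrm{MMD}^2(\mu,\pi)=\mathbb E|X-Y|-\frac12\mathbb E|X-X'|$, where $X,X'\sim\mu$ and $Y\sim\pi$ are independent. As a function of the random variable $X$, the first term is $A$-smooth and the second is concave. One step of (GD) therefore changes this quantity by at most
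$$
-\gamma\,(1-\gamma A/2)\int|\nabla f_{\mu,\pi}|^2\,d\mu.
$$
Every run with $\gamma_k\le2/A$ is monotone.

**Particles.** The repulsive part of the velocity is a monotone vector field. Hence $\frac d{dt}|x_i-x_j|^2\ge-2A|x_i-x_j|^2$. Distinct particles never collide, and the particle flow exists for all times.

**Densities.** Suppose that $\mu_0$ has a bounded density. Replace $|x|$ by $\sqrt{|x|^2+\eta^2}$. The regularized equation has a Lipschitz velocity and a global solution. Its velocity has norm at most $2$ and divergence at least $-dA$, so its density is at most $e^{dAt}\|\mu_0\|_\infty$. As $\eta\to0$, the curves conver along a subsequence, locally uniformly in time, by tightness and the Arzelà–Ascoli theorem. The density bound gives locally uniform convergence of the velocities, so the limit solves (GF).
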